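# OPTIMAL RATES OF POLYNOMIAL REGRESSION FOR AN ARBITRARY DESIGN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

A regression function is observed with normal errors at independent points drawn from a distribution μ, which is assumed only to have infinite support and finite moments of all orders. Smoothness and error are measured in Cox's scale of Hilbert norms. We give a necessary and sufficient condition for a rate $n^{-a}(\log n)^b$ to be attainable by some estimate. Apart from a dimension, the condition involves μ only through the largest kurtosis of a polynomial of each degree. For $a>0$, it shows that the usual bound on the leverage function is necessary for every method of estimation. Ordinary polynomial least squares achieves each attainable rate with $n/\log n$ in place of $n$, and there is a design for which this loss is unavoidable. For beta designs least squares has the exact minimax rate, and for normal and gamma designs it has the exact minimax constant. Under a doubling condition, and for $L_2$ loss with known error variance, a degree chosen by $C_p$ and a leverage diagnostic adapts to both the design and the smoothness, at the cost of a slightly more than logarithmic factor in the sample size.

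*Key words and phrases.* Polynomial regression, minimax rates, random design, leverage, Christoffel function, model selection.

## 1. Introduction

Consider the model

$$y_i=\theta(x_i)+\sigma\xi_i,\qquad 1\le i\le n, \tag{1.1}$$

where the $x_i$ are independent with distribution μ on a Euclidean space, the $\xi_i$ are independent standard normal variables independent of the $x_i$, and $\sigma>0$. Let $\theta_{nm}$ be the least squares polynomial of degree at most $m$.

Cox (1988) found rates of convergence for this estimate in a scale of norms $\|\cdot\|_\rho$ built from the orthogonal polynomials of the design. His results hold up to a ceiling on the degree, which he worked out for beta designs. In his Remark 3.2(b) he mentioned normal and gamma designs and asked for a general theory. Such a theory should say where the ceiling lies for a given design. It should also say whether the ceiling comes from the proof, from least squares, or from the estimation problem itself. We show that, for random designs and up to a logarithm, it comes from the estimation problem.

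Later work has mainly improved the sufficient conditions. Let $D_m$ be the dimension of the model and $L_m$ the supremum of the sum of squares of an orthonormal basis. Newey (1997) assumed $L_mD_m=o(n)$. Cohen, Davenport and Leviatan (2013), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015) replaced $D_m$ by a logarithm. Oliveira (2016) and Mourtada (2022) used moment and small ball conditions, which allow unbounded designs.

In the other direction, Platte, Trefethen and Kuijlaars (2011), Adcock, Platte and Shadrin (2019) and Xu and Zhang (2024) proved limits on the stable recovery of analytic functions from equispaced and Jacobi-type designs. Adcock (2024) notes how much less is known for Hermite and Laguerre polynomials. For spectral methods on similar scales, the upper bounds of Fischer and Steinwart (2020) and Zhang, Li and Lin (2024) do not meet their lower bounds at low smoothness. Pathak, Wainwright and Xiao (2024) express the minimax risk over a general ellipsoid through a supremum of expected traces of random matrices, which must then be evaluated for the design at hand.

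Our answer is in terms of the maximal kurtosis

$$\kappa_m:=\sup_{\deg q\le m}\frac{\int q^4\,d\mu}{(\int q^2\,d\mu)^2},\qquad M(t):=\max\{m:\kappa_m\le t\}. \tag{1.2}$$

Assume that μ has infinite support and all moments. Then $D_m$ grows like $m^d$ for some $d\ge1$, and $d$ is the number of covariates if μ has a density. Let $\mathcal R_n$ be the minimax value of the squared $\|\cdot\|_\tau$ error, at a fixed confidence level, over the ball $\|\theta\|_\rho\le R$, where $0\le\tau<\rho$. Let $\mathcal R_n^{LS}$ be the same quantity for least squares of the best degree. For any sequence $r(n)=n^{-a}(\log n)^b$ tending to 0, Theorem 2.2 states that

$$\mathcal R_n=O(r(n))\iff n^{-(\rho-\tau)/(\rho+d)}+(M(n)+1)^{-(\rho-\tau)}=O(r(n)). \tag{1.3}$$

In that case $\mathcal R_n^{LS}=O(r(n/\log n))$.

The first term on the right of (1.3) is the classical rate. The second is the bias at the degree where the kurtosis reaches the sample size. No logarithm is lost in (1.3), and μ may be unbounded, singular or discrete. The claims in the next three examples are proved in Section 3. We write $\approx$ when a ratio is bounded away from 0 and ∞, and $\cong$ when it tends to 1.

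**EXAMPLE 1.** Let μ be the beta$(a,b)$ distribution and put $h:=\max\{a,b,1/2\}$. Cox showed that $\|\cdot\|_{2k}$ is then equivalent to a weighted Sobolev norm of order $k$. For all $0\le\tau<\rho$,

$$\mathcal R_n\approx\mathcal R_n^{LS}\approx n^{-(\rho-\tau)/\max\{\rho+1,\,2h\}}. \tag{1.4}$$

Thus the classical rate is attainable exactly when $\rho\ge2h-1$. Under independent sampling, Cox's ceiling allows it when $\rho>4h$.

**EXAMPLE 2.** Let μ be standard normal in any dimension and put $\gamma=2$, or let μ be gamma with any shape parameter and put $\gamma=4$. Then

$$\mathcal R_n\cong\mathcal R_n^{LS}\cong R^2\left(\frac{\log n}{\gamma}\right)^{-(\rho-\tau)}. \tag{1.5}$$

The rate is slow, but no estimate improves even the constant of least squares. By Corollary 2.5, no design with unbounded support allows a higher power of $\log n$. In the normal case degree $m$ corresponds to about $e^{2m}$ observations. The same exponent occurs in Weinberger's (2026) worst case thresholds for parametric regression on the Boolean cube.

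**EXAMPLE 3.** There is a compactly supported distribution in the plane for which, with $\rho=4$ and $\tau=0$,

$$\mathcal R_n\approx n^{-2/3},\qquad \mathcal R_n^{LS}\approx(n/\log n)^{-2/3}. \tag{1.6}$$

Hence the logarithm in the general bound for least squares cannot be removed.

The balls considered here may contain unbounded functions, and the lower bounds make use of this. If a bound on $|\theta|$ is known, truncated least squares attains the classical $L_2$ rate up to a logarithm for every design; see Györfi, Kohler, Krzyżak and Walk (2002), Chapter 11.

The proofs need no asymptotic theory of orthogonal polynomials. They rest on the fact that a product of polynomials is again a polynomial. Taking powers is a classical way to prove Nikolskii inequalities [DeVore and Lorentz (1993), Chapter 4]. Here it is used to pass from kurtosis to leverage, and to turn a polynomial with a high peak into a smooth function that the sample is likely to miss.

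## 2. Statement of main results

We work with finite-dimensional spaces $\Lambda_0\subset\Lambda_1\subset\cdots$ in $L_2(\mu)$, and put $D_m:=\dim\Lambda_m$.

**ASSUMPTION 1.** (a) $\Lambda_0$ consists of the constants, and $pq\in\Lambda_{j+k}$ whenever $p\in\Lambda_j$ and $q\in\Lambda_k$.

(b) $D_m\cong c_0m^d$ for some $c_0>0$ and $d\ge1$.

This assumption is in force throughout. It holds for polynomials of total degree at most $m$ whenever μ has infinite support and all moments. Indeed, $D_m$ is then the affine Hilbert function of the ideal of the support, so it is eventually a nonconstant polynomial in $m$ [Cox, Little and O'Shea (2015), Chapter 9]. Trigonometric regression is the case of a design on a circle.

Let $\Pi_m$ be the orthogonal projection onto $\Lambda_m$, with $\Pi_{-1}=0$. For θ in the closure of $\bigcup\Lambda_m$, put

$$\|\theta\|_\rho^2:=\sum_{k\ge0}(k+1)^\rho\int[(\Pi_k-\Pi_{k-1})\theta]^2\,d\mu .$$

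For polynomials in one variable this is Cox's scale.

Fix $0\le\tau<\rho$, $R>0$ and $0<\delta<1/4$, and write $s:=\rho-\tau$. The *risk* of an estimate $\hat\theta$ is

$$\inf\Big\{u:\sup_{\|\theta\|_\rho\le R}P_\theta\big(\|\hat\theta-\theta\|_\tau^2>u\big)\le\delta\Big\}.$$

Let $\mathcal R_n$ be its infimum over all estimates, including those that use μ and ρ. This is nonincreasing in $n$ and at most $R^2$. Let $\mathcal R_n^{LS}$ be the infimum over $m$ of the risk of the least squares estimate $\theta_{nm}\in\Lambda_m$. We count the error of $\theta_{nm}$ as infinite when it is not unique. The positive constants $c,C$ may depend on the design, the spaces and the fixed parameters, but not on $n$, $m$, $k$ or θ.

Let $\varphi=(\varphi_1,\dots,\varphi_{D_m})'$ be an orthonormal basis of $\Lambda_m$. Define the leverage function and its supremum by

$$K_m(x):=|\varphi(x)|^2,\qquad L_m:=\operatorname{ess\,sup}K_m .$$

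Then $\int K_m\,d\mu=D_m$, and $K_m(x)$ is the largest value of $q(x)^2$ over $q\in\Lambda_m$ with $\|q\|_0=1$. Define $\kappa_m$ and $M(t)$, $t\ge1$, by (1.2), with $q$ ranging over $\Lambda_m\setminus\{0\}$.

**LEMMA 2.1.** *Almost everywhere, $K_m^2\le\kappa_mK_{2m}$. If $p$ is a power of 2, then*

$$\int K_m^p\,d\mu\le\kappa_{pm}^{p-1}D_{pm}. \tag{2.1}$$

*Moreover,*

$$\kappa_m\le L_m\le\prod_{j\ge0}\big(\kappa_{2^jm}\big)^{2^{-j-1}}. \tag{2.2}$$

PROOF. Discard a null set outside which all products of basis functions agree with their expansions. Given $x$, choose $q\in\Lambda_m$ with $\|q\|_0=1$ and $q(x)^2=K_m(x)$. Since $q^2\in\Lambda_{2m}$,

$$K_m(x)^2=q(x)^4\le K_{2m}(x)\int q^4\,d\mu\le\kappa_mK_{2m}(x).$$

By induction, for $p=2^J$,

$$K_m^p\le K_{pm}\prod_{j<J}\big(\kappa_{2^jm}\big)^{2^{J-1-j}}.$$

Integration gives (2.1). Now integrate, take $p$th roots and let $J\to\infty$. Since $D_{pm}^{1/p}\to1$, this gives the upper bound in (2.2). The lower bound follows from $q^4\le L_mq^2$ for $\|q\|_0=1$. □

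Since $L_m\ge D_m\to\infty$, (2.2) shows that $\kappa_m\to\infty$, so $M(t)$ is finite. Put

$$N(t):=\min\{t^{1/(\rho+d)},\,M(t)+1\},\qquad \Phi(t):=N(t)^{-s},$$

with $N(t):=1$ for $t<1$.

A *rate* is a continuous, strictly decreasing function $r$ on $[1,\infty)$ with $r(1)=1$ and $r(t)\to0$. We call it *logarithmic* if $r(t)\le Cr(t^2)$ for all $t$. We call it *algebraic* if, for some $a_1,a_2>0$,

$$cu^{a_1}\le r(t)/r(ut)\le Cu^{a_2},\qquad t,u\ge1 .$$

Every sequence $n^{-a}(\log n)^b$ tending to 0 agrees, up to bounded factors, with a rate of one of these two kinds.

For an algebraic rate, define ψ by $r(\psi(x))=x^{-s}$ for $x\ge1$. Thus $\psi(m)$ is the sample size at which the rate matches the bias of degree $m$. For some $\alpha,\beta>0$,

$$cu^\alpha\le\psi(ux)/\psi(x)\le Cu^\beta,\qquad x,u\ge1. \tag{2.3}$$

The following results are proved in Section 4.

**THEOREM 2.2.** *Let $r$ be an algebraic or logarithmic rate.*

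(a) *$\mathcal R_n=O(r(n))$ if and only if $\Phi(n)=O(r(n))$. If $r$ is algebraic, both statements are equivalent to*

$$L_m+m^{\rho+d}=O(\psi(m)). \tag{2.4}$$

(b) *If $\Phi(n)\approx r(n)$, then $\mathcal R_n\approx r(n)$.*

(c) *If $\mathcal R_n=O(r(n))$, then $\mathcal R_n^{LS}=O(r(n/\log n))$. For a logarithmic rate this is $O(r(n))$.*

For instance, the rate $n^{-s/\lambda}$ is attainable if and only if $\lambda\ge\rho+d$ and $L_m=O(m^\lambda)$. A bound on $L_m$ is the standard sufficient condition in the theory of series estimates. The theorem shows that no estimate can attain an algebraic rate without it.

Theorem 2.2 does not cover intermediate rates such as $\exp(-\sqrt{\log n})$. The next result is less sharp, but it involves no rate at all.

**THEOREM 2.3.** *For all integers $n,k\ge2$,*

$$ck^{-s}\,\Phi\big(4n^{1+1/k}\big)\le\mathcal R_n\le\mathcal R_n^{LS}\le Ck^s\,\Phi\Big(\frac{c\,n^{1-1/k}}{\log n}\Big).$$

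With $k$ near $\log n$, this determines both risks for every design and every $n$, up to logarithmic factors in the risk and in the sample size.

We next let the data choose the degree. Let $\ell_n/\log n\to\infty$ and $\ell_n=o(n)$. Let $\hat M$ be the largest $m\le n$ for which every diagonal entry of the hat matrix of $\Lambda_m$ is at most $1/\ell_n$. Let $\hat m$ minimize Mallows' criterion

$$\sum_{i=1}^n[y_i-\theta_{nm}(x_i)]^2+2\sigma^2\hat D_m$$

over $m\le\hat M$, where $\hat D_m$ is the rank of the hat matrix. This procedure uses σ, but not μ, ρ or $R$.

**THEOREM 2.4.** *Suppose that $\tau=0$ and $\kappa_{2m}=O(\kappa_m)$. For every $\rho,R>0$ and all large $n$, the risk of $\theta_{n\hat m}$ is at most $C\,\mathcal R_{\lfloor cn/\ell_n\rfloor}$.*

**COROLLARY 2.5.** *For polynomial regression with a design of unbounded support, there is no $\varepsilon>0$ such that $\mathcal R_n=O((\log n)^{-s-\varepsilon})$.*

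## 3. Applications to examples

Write $|q|_n^2:=n^{-1}\sum q(x_i)^2$, and let $E_m(\lambda)$ be the event that

$$|q|_n^2\ge\lambda\|q\|_0^2\quad\text{for all }q\in\Lambda_m .$$

Here and in Section 4 we use four auxiliary lemmas, which are proved in the Appendix.

**PROOF OF EXAMPLE 1.** The orthonormal Jacobi polynomial of degree $k\ge1$ has supremum norm of order $k^{h-1/2}$. When $h>1/2$, this order is attained at a fixed endpoint. See Szegö (1975), Section 7.32, or Cox (1988), (3.12). Together with $L_m\ge m+1$, this gives $L_m\approx m^{2h}$.

By Lemma 2.1, $L_m^2/L_{2m}\le\kappa_m\le L_m$, so $\kappa_m\approx m^{2h}$. Theorem 2.2(b) now gives the order of $\mathcal R_n$. Note that Theorem 2.4 also applies.

For least squares, take $m=\lfloor c_1n^{1/\max\{\rho+1,2h\}}\rfloor$ with $c_1$ small. If $h=1/2$, then $L_m=o(n/\log n)$, and Lemmas A.1 and A.2 suffice. Suppose then that $h>1/2$.

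Substitute $x=\sin^2(t/2)$. The density of $t$ is $w(t)\approx t^{2a-1}(\pi-t)^{2b-1}$. For $q\in\Lambda_m$ and $g(t):=q(x)$, the Jacobi differential equation gives

$$\int_0^\pi g'^2w\,dt=\int x(1-x)q'(x)^2\,d\mu\le Cm^2\|q\|_0^2. \tag{3.1}$$

Divide $[0,\pi]$ into $J\ge3$ equal intervals $I$. Let $I^\circ$ be the middle third of $I$ and write $w(I):=\int_Iw$. Then $w(I^\circ)\ge cw(I)$. We claim that for $t_0\in I^\circ$,

$$\int_I[g(t)-g(t_0)]^2w(t)\,dt\le CJ^{-2}\int_Ig'^2w\,dt. \tag{3.2}$$

To see this, start from $[g(t)-g(t_0)]^2\le(\pi/J)\,|\int_t^{t_0}g'^2|$. This gives the claim wherever $w$ varies by a bounded factor, which leaves only the outer parts of the two end intervals. On $[0,t_0]$, exchange the order of integration and use $\int_0^uw\le Cuw(u)\le CJ^{-1}w(u)$. The other end is treated in the same way.

Choose $t_0$ to minimize $g^2$ on $I^\circ$, and sum over $I$. By (3.1) and (3.2),

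$$\|q\|_0^2\le2\sum_Iw(I)\min_{I^\circ}g^2+C(m/J)^2\|q\|_0^2 .$$

Take $J$ to be a large fixed multiple of $m$, so that the last term can be absorbed on the left. It follows that $E_m(c)$ occurs whenever each $I^\circ$ contains at least $nw(I^\circ)/2$ sample points.

The $j$th interval from the nearer end has $w(I^\circ)\ge cj^{2h-1}J^{-2h}$. By Chernoff's bound, the probability that some $I^\circ$ has too few points is at most

$$2\sum_{j\ge1}\exp\big(-cnJ^{-2h}j^{2h-1}\big).$$

Since $h>1/2$, this is below $\delta/2$ when $c_1$ is small. Lemma A.2 completes the proof of (1.4). □

**PROOF OF EXAMPLE 2.** In the gamma case we may take the density proportional to $x^{a-1}e^{-x}$.

*Upper bound.* For $0<z<1$, put $S_z:=\sum_kz^k(K_k-K_{k-1})$, with $K_{-1}=0$. Then $K_m\le z^{-m}S_z$. The formulas of Mehler and of Hille and Hardy [Szegö (1975)] give, in the normal and gamma cases respectively,

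$$S_z(x)=(1-z^2)^{-d/2}\exp\Big(\frac{z|x|^2}{1+z}\Big),$$

$$S_z(x)=\frac{\Gamma(a)}{1-z}\,e^{-2xz/(1-z)}(x\sqrt z)^{1-a}I_{a-1}\Big(\frac{2x\sqrt z}{1-z}\Big)\le C_z(1+x)\exp\Big(\frac{2x\sqrt z}{1+\sqrt z}\Big).$$

The last step uses the bound $y^{-\nu}I_\nu(y)\le C(1+y)e^y$ for the modified Bessel function of order $\nu>-1$.

Fix $0<\varepsilon<1$ and take $z=e^{-\gamma\varepsilon}$. Since $1+e^{2\varepsilon}>2(1+\varepsilon)$, the function $S_z^{1+\varepsilon}$ is μ-integrable in both cases. Hence, for $m=\lfloor(1-\varepsilon)\gamma^{-1}\log n\rfloor$,

$$\int K_m^{1+\varepsilon}\,d\mu\le C_\varepsilon n^{\varepsilon-\varepsilon^3}.$$

Let $v:=n^{1-\varepsilon^3/3}$ and $B:=\{K_m\le v\}$. Markov's inequality gives

$$n\mu(B^c)\to0,\qquad\int_{B^c}K_m\,d\mu\to0 .$$

Thus, with probability tending to 1, all the $x_i$ lie in $B$ and, by Lemma A.1, $E_m(1/2)$ occurs.

Put $e:=\theta-\Pi_m\theta$. On the event just described, the normal equations give $\|\theta_{nm}-\Pi_m\theta\|_0\le2|Z|$, where

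$$Z:=n^{-1}\sum_i1_B(x_i)\varphi(x_i)[e(x_i)+\sigma\xi_i].$$

Since $\int\varphi e\,d\mu=0$,

$$E|Z|^2\le\|e\|_0^2\int_{B^c}K_m\,d\mu+\frac{v\|e\|_0^2+\sigma^2D_m}{n}=o(m^{-\rho}),$$

uniformly over the ball. Therefore $\|\theta_{nm}-\theta\|_\tau^2\le R^2m^{-s}+o_P(m^{-s})$, again uniformly. Letting $\varepsilon\to0$ gives the upper bound in (1.5).

*Lower bound.* In the normal case we use functions of the first coordinate only. The orthonormal polynomial of degree $k$ is an eigenfunction, with eigenvalue $k$, of $\mathcal A=-D^2+xD$ in the normal case and of $\mathcal A=-xD^2-(a-x)D$ in the gamma case. These polynomials are complete in $L_2$.

Fix a nonzero smooth function χ supported in $[0,1]$. In the normal case put

$$b_n=\sqrt{2\log n},\qquad k_n=b_n^2/4,\qquad f(x)=e^{x^2/4}\chi(x-b_n).$$

In the gamma case put

$$b_n=\log n+a\log\log n,\qquad k_n=b_n/4,\qquad f(x)=e^{x/2}\chi\big((x-b_n)/\sqrt{b_n}\big).$$

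In both cases $k_n\cong\gamma^{-1}\log n$ and $n\mu(f\ne0)\to0$.

After conjugation by the exponential factor, $\mathcal A-k_n$ becomes, respectively,

$$-D^2+\frac{x^2-b_n^2}{4}-\frac12\qquad\text{and}\qquad-xD^2-aD+\frac{x-b_n}{4}-\frac a2 .$$

Express these operators in terms of the argument of χ. Their coefficients, and all derivatives of the coefficients, are then $O(\sqrt{k_n})$ on $[0,1]$. Also, the density times the squared exponential factor varies by a bounded factor on the support of $f$. Hence, for every integer $j\ge1$,

$$\sum_k(k-k_n)^{2j}\|(\Pi_k-\Pi_{k-1})f\|_0^2=\|(\mathcal A-k_n)^jf\|_0^2\le C_jk_n^j\|f\|_0^2 .$$

So $k/k_n\to1$ in every moment under the weights $\|(\Pi_k-\Pi_{k-1})f\|_0^2/\|f\|_0^2$. It follows that $\|f\|_\tau^2/\|f\|_\rho^2\cong k_n^{-s}$. The last assertion of Lemma A.3 gives the lower bound. □

**PROOF OF EXAMPLE 3.** For $j\ge2$, put

$$m_j:=j^8,\qquad g_j:=(\log m_j)/m_j,\qquad z_j:=(\cosh g_j,\,1/j).$$

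Let μ spread mass $1/2$ uniformly over $[-1,1]^2$ and give mass $bj^{-48}$ to $z_j$, where $b$ is the normalizing constant.

Let $q\in\Lambda_m$ with $\|q\|_0=1$ and $m\ge3$. Expansion in Legendre polynomials gives $q^2\le2(m+1)^4$ on the square. If $m\le m_j$, then $mg_j\le\log m$, and Chebyshev's bound on the growth of a polynomial outside $[-1,1]$ gives

$$q(z_j)^2\le2(m+1)^4e^{2mg_j}\le Cm^6 .$$

If $m>m_j$, then $q(z_j)^2\le1/\mu\{z_j\}\le Cm^6$. Thus $L_m=O(m^6)$. Theorem 2.2 and Lemma A.4 now give all of (1.6) except the lower bound for least squares.

Let $J:=\lceil(100bn/\log n)^{1/48}\rceil$. Each atom $z_j$ with $J<j\le2J$ is absent from the sample with probability at least $(1-o(1))n^{-1/100}$. These events are negatively correlated, and $Jn^{-1/100}\to\infty$. By Chebyshev's inequality, some such $z_j$ is absent with probability tending to 1. With probability $1-O(nJ^{-94})\to1$, no atom of index above $J^2/2$ is sampled.

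Fix a design with both properties. With $T_k$ the Chebyshev polynomial and $t:=v-1/j$, put

$$Q(u,v):=\frac{T_{12m_j}(u)}{T_{12m_j}(\cosh g_j)}\Big(1-\frac{t^2}{4}\Big)^{m_j}\prod_{\substack{2\le i\le J^2/2\\ i\ne j}}\Big(1+\frac{t}{1/j-1/i}\Big).$$

This polynomial has degree at most $15m_j$. It equals 1 at $z_j$ and vanishes at every sampled atom. The sum of $|1/j-1/i|^{-1}$ over the indices in the product is at most $j^4$. So, on the square,

$$|Q|\le2m_j^{-12}\exp\big(j^4|t|-j^8t^2/4\big)\le2e\,m_j^{-12}.$$

Hence $\sum_iQ(x_i)^2\le n^{-2}$ for large $n$.

Suppose that $m\ge15(2J)^8$. Either $\theta_{nm}$ is not unique, or $\theta_{nm}(z_j)$ is conditionally normal with variance

$$\sigma^2\sup_{q\in\Lambda_m}\frac{q(z_j)^2}{\sum_iq(x_i)^2}\ge\sigma^2n^2 .$$

Since $\mu\{z_j\}\ge c/n$, the squared error exceeds 1 with probability tending to 1, uniformly in such $m$.

Suppose instead that $m<15(2J)^8$. Take $\theta\in\Lambda_{m+1}$ orthogonal to $\Lambda_m$, with $\|\theta\|_4=R$. The squared error is then at least $R^2(m+2)^{-4}\ge c(n/\log n)^{-2/3}$. □

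## 4. Proof of main theorems

We begin with Theorem 2.3, which supplies a preliminary bound for Theorem 2.2.

**PROOF OF THEOREM 2.3.** For the lower bound, put $t:=4n^{1+1/k}$ and $m:=M(t)+1$. There is $q\in\Lambda_m$ with $\int q^2d\mu=1$ and $\int q^4d\mu>t$. Let

$$A:=\{q^2>4n\},\qquad f:=q^{k+1}.$$

Then $n\mu(A)\le1/4$. Jensen's inequality for the probability measure $q^2d\mu$ gives

$$\|f\|_0^2\ge t^k=n(4n)^k\ge n\int_{A^c}f^2\,d\mu .$$

Since $f\in\Lambda_{(k+1)m}$, we have $\|f\|_\tau^2/\|f\|_\rho^2\ge c(km)^{-s}$. Lemma A.3 yields $\mathcal R_n\ge c(km)^{-s}$, and Lemma A.4 yields $\mathcal R_n\ge ct^{-s/(\rho+d)}$. Together these prove the lower bound.

For the upper bound, put $t:=c_1n^{1-1/k}/\log n$ with $c_1$ small. Let $p$ be a power of 2 in $[k+1,2k]$, and let $m:=\lfloor(N(t)-1)/p\rfloor$. Then

$$N(t)/(4k)\le m+1\le n^{1/(\rho+d)}.$$

If $m=0$, the event $E_m(1/2)$ is certain. Otherwise $\kappa_{pm}\le t$ and $D_{pm}\le Cn$. Let $q\in\Lambda_m$ with $\|q\|_0=1$. By Jensen's inequality, the bound $q^2\le K_m$ and (2.1),

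$$\int q^2K_m\,d\mu\le\Big(\int K_m^p\,d\mu\Big)^{1/(p-1)}\le t(Cn)^{1/k}\le\frac{Cc_1n}{\log n}.$$

For $c_1$ small, Lemma A.1 shows that $E_m(1/2)$ fails with probability at most $\delta/2$. Now apply Lemma A.2. □

The power $q^{k+1}$ is only small outside $A$, and making it small enough costs a factor in the degree. The next lemma avoids that cost by constructing a function that vanishes outside a small set. It needs regularity of $L_m$ relative to just one degree.

**LEMMA 4.1.** *Let $m\ge1$ and $H\ge1$, and suppose that*

$$L_{2m}\le HL_m<\infty. \tag{4.1}$$

*Put $\eta:=(2H)^{-1/2}$.*

(a) *There is $q\in\Lambda_m$ with $|q|\le1$ a.e., $\|q\|_0^2=1/L_m$ and $\mu(|q|>\eta)\ge\eta^2/L_m$.*

(b) *If $\tau>0$, suppose also that, for some $\alpha>0$,*

$$L_j\le H(j/m)^\alpha L_m,\qquad1\le j\le m. \tag{4.2}$$

*Then $\mathcal R_n\ge cm^{-s}$ for $1\le n\le L_m/(32H)$. Here $c$ may depend on $H$ and α, but not on $m$.*

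PROOF. Write $L:=L_m$. By compactness there is $q\in\Lambda_m$ with $\operatorname{ess\,sup}|q|=1$ and $\|q\|_0^2=1/L$. Since $q^2\in\Lambda_{2m}$,

$$\frac1{HL}\le\frac1{L_{2m}}\le\int q^4\,d\mu\le\frac{\eta^2}{L}+\mu(|q|>\eta).$$

This proves (a).

Let $\chi:[-1,1]\to[0,1]$ be infinitely differentiable, with $\chi(u)=0$ for $|u|\le\eta/2$ and $\chi(u)=1$ for $|u|\ge\eta$. Put $f:=q\,\chi(q)$ and $A:=\{|q|>\eta/2\}$. Then $f$ vanishes outside $A$, and

$$\mu(A)\le8H/L,\qquad\eta^4/L\le\|f\|_0^2\le1/L. \tag{4.3}$$

By Jackson's theorem, for each $k\ge1$ there is a polynomial $\chi_k$ of degree less than $k$ with $\sup|\chi-\chi_k|\le Ck^{-\rho}$. Since $q\chi_k(q)\in\Lambda_{km}$,

$$\|f-\Pi_{km}f\|_0^2\le Ck^{-2\rho}/L .$$

In particular, $f$ lies in the closure of $\bigcup\Lambda_k$. Summing over dyadic blocks of degrees and using (4.3), we obtain

$$\|f\|_\rho^2\le\frac{(m+1)^\rho}{L}+\frac CL\sum_{i\ge0}(2^{i+1}m+1)^\rho2^{-2i\rho}\le Cm^\rho\|f\|_0^2 .$$

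We claim that $\|f\|_\tau^2\ge cm^\tau\|f\|_0^2$. This is trivial if $\tau=0$. Otherwise define ε by $H\varepsilon^\alpha=1/(32H)$ and put $j:=\lfloor\varepsilon m\rfloor$. Then $L_j\le L/(32H)$. This follows from (4.2) if $j\ge1$, and from $L_0=1\le n$ if $j=0$. By Cauchy–Schwarz and (4.3),

$$\|\Pi_jf\|_0^2\le L_j\,\mu(A)\|f\|_0^2\le\|f\|_0^2/4 .$$

Hence $\|f\|_\tau^2\ge\frac34(\varepsilon m)^\tau\|f\|_0^2$, as claimed.

Finally, $n\mu(A)\le1/4$, so Lemma A.3 gives (b). □

**PROOF OF THEOREM 2.2.** Theorem 2.3 with $k=2$ gives, for large $n$,

$$c\,\Phi(n^2)\le\mathcal R_n\le\mathcal R_n^{LS}\le C\,\Phi(n^{1/4}). \tag{4.4}$$

For a logarithmic rate, all three assertions follow from (4.4) and the monotonicity of Φ. Assume from now on that $r$ is algebraic.

STEP 1. *$\Phi(n)=O(r(n))$ is equivalent to (2.4).* The first condition says that $N(n)\ge c\,\psi^{-1}(n)$, where we may take $c\le1$. Given $m$, put $n:=\lceil\psi((m+1)/c)\rceil$, so that $n\le C\psi(m)$. Then $N(n)\ge m+1$, and hence

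$$\kappa_m+m^{\rho+d}\le C\psi(m).$$

By (2.2) and (2.3),

$$L_m\le\prod_{j\ge0}\big(C2^{j\beta}\psi(m)\big)^{2^{-j-1}}\le C\psi(m).$$

Conversely, assume (2.4). If ε is small and $m=\lfloor\varepsilon\psi^{-1}(n)\rfloor$, then (2.3) gives $\kappa_m\le L_m\le n$ and $m^{\rho+d}\le n$. So $N(n)\ge c\,\psi^{-1}(n)$.

STEP 2. *$\mathcal R_n=O(r(n))$ implies (2.4).* Lemma A.4 with $n=\lceil\psi(m)\rceil$ gives $m^{\rho+d}\le C\psi(m)$. By (4.4), $M(n^2)+1\ge cn^{a_1/s}$, so $\kappa_m$ grows at most polynomially. By (2.2), $L_m\le Cm^\omega$ for some $\omega>0$.

We now improve this crude bound. Fix $m_0\ge1$ and put $T:=L_{m_0}/\psi(m_0)$. We must bound $T$ independently of $m_0$. The sequence

$$\frac{L_j}{\psi(j)\max\{1,j/m_0\}^\omega},\qquad j\ge1,$$

tends to 0, so it attains its maximum at some $j=m$. Compare this term with those at $m_0$, at $2m$ and at $j\le m$. By (2.3),

$$L_m\ge T\psi(m),\qquad L_{2m}\le C2^{\beta+\omega}L_m,\qquad L_j\le C(j/m)^\alpha L_m\quad(1\le j\le m).$$

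Thus (4.1) and (4.2) hold at $m$, with an $H$ that does not depend on $m_0$.

Suppose that $T\ge64H$, and put $n:=\lfloor L_m/(32H)\rfloor$. Then $n\ge T\psi(m)/(64H)$. By Lemma 4.1 and the definition of an algebraic rate,

$$cm^{-s}\le\mathcal R_n\le Cr(n)\le CT^{-a_1}r(\psi(m))=CT^{-a_1}m^{-s}.$$

Hence $T$ is bounded, and (2.4) follows.

STEP 3. *(2.4) implies $\mathcal R_n=O(r(n))$.* We use multilevel Monte Carlo, as in Krieg (2019). Put $n_j:=\lceil C_1\psi(2^j)\rceil$, where $C_1$ is so large that $L_{2^j}/n_j\le2^{-\rho-1}$ for all $j\ge0$. For large $n$, let $J$ be the largest integer with $n_0+\dots+n_J\le n$. By (2.3), $n\le C\psi(2^J)$, so $2^{-Js}\le Cr(n)$.

Take disjoint batches of observations of sizes $n_0,\dots,n_J$. Starting from $\hat\theta_{-1}=0$, define

$$\hat\theta_j:=\hat\theta_{j-1}+\frac1{n_j}\sum_{i\in\text{batch }j}[y_i-\hat\theta_{j-1}(x_i)]\,\varphi(x_i)'\varphi ,$$

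where φ is an orthonormal basis of $\Lambda_{2^j}$. Given the earlier batches, $\hat\theta_j$ has mean $\Pi_{2^j}\theta$. Its conditional variance in $\|\cdot\|_0$ is at most

$$n_j^{-1}\int\big[(\theta-\hat\theta_{j-1})^2+\sigma^2\big]K_{2^j}\,d\mu .$$

So $e_j:=E\|\hat\theta_j-\theta\|_0^2$ satisfies

$$e_j\le R^22^{-j\rho}+\frac{L_{2^j}e_{j-1}+\sigma^2D_{2^j}}{n_j}\le C2^{-j\rho}+2^{-\rho-1}e_{j-1}.$$

Since $e_{-1}\le R^2$, induction gives $e_j\le C2^{-j\rho}$. As $\hat\theta_J\in\Lambda_{2^J}$,

$$E\|\hat\theta_J-\theta\|_\tau^2\le(2^J+1)^\tau e_J+R^22^{-Js}\le Cr(n).$$

Markov's inequality completes the proof of (a).

STEP 4. *Proof of (b).* By (a), $\mathcal R_n=O(r(n))$ and (2.4) holds. Let $n$ be large. If $N(n)=n^{1/(\rho+d)}$, Lemma A.4 gives $\mathcal R_n\ge cr(n)$.

Otherwise $m:=M(n)+1=N(n)\approx\psi^{-1}(n)$, so

$$L_m\ge\kappa_m>n\ge c\psi(m).$$

Together with (2.3) and (2.4), this gives (4.1) and (4.2) with a fixed integer $H$, and Lemma 4.1 applies.

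In either case $\mathcal R_{\lfloor n/(32H)\rfloor}\ge cr(n)$. Replace $n$ by $32Hn$ and use $r(32Hn)\ge cr(n)$.

STEP 5. *Proof of (c).* Put $m:=\lfloor\varepsilon\psi^{-1}(n/\log n)\rfloor$. By (2.3) and (2.4), for large $n$,

$$L_m+m^{\rho+d}\le C\varepsilon^\alpha n/\log n .$$

For small ε, Lemma A.1 with $v=L_m$ shows that $P(E_m(1/2))\to1$. By Lemma A.2, the risk of $\theta_{nm}$ is at most $C(m+1)^{-s}\le Cr(n/\log n)$. □

**PROOF OF THEOREM 2.4.** By (2.2) and the doubling condition, $L_m\approx\kappa_m$. So (4.1) holds for all $m\ge1$ with a single $H$.

Put $a_n:=(\ell_n/\log n)^{1/2}$, and let $m^*$ be the first degree with $L_{m^*}>a_nn/\ell_n$. For large $n$ we have $m^*\ge2$, so

$$L_{m^*}\le Ha_nn/\ell_n=o(n/\log n).$$

By Lemma A.1, $P(E_{m^*}(1/2))\to1$.

The $i$th diagonal entry of the hat matrix of $\Lambda_m$ is the supremum of $q(x_i)^2/(n|q|_n^2)$ over $q\in\Lambda_m$ with $|q|_n>0$. It is therefore nondecreasing in $m$.

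Take $q$ from Lemma 4.1(a) at degree $m^*$. Since $n\mu(|q|>\eta)\to\infty$, some $|q(x_i)|$ exceeds η with probability tending to 1. By Markov's inequality, $|q|_n^2\le\sqrt{a_n}/L_{m^*}$ with probability tending to 1. When both events occur, some diagonal entry at degree $m^*$ is at least $\eta^2\sqrt{a_n}/\ell_n$, which exceeds $1/\ell_n$ for large $n$. Then $\hat M<m^*$.

Next put $t:=c_1n/\ell_n$, with $c_1$ so small that $\kappa_m\le t$ implies $L_m\le n/(2\ell_n)$. Let $m:=\lfloor N(t)\rfloor-1$, so that $m<m^*$. On $E_{m^*}(1/2)$, the diagonal entries at degree $m$ are at most $2L_m/n\le1/\ell_n$. Thus the event

$$F:=E_{m^*}(1/2)\cap\{m\le\hat M<m^*\}$$

depends only on the design, and $P(F)\to1$.

We use the following oracle inequality. For a fixed design with normal errors, and linear models of distinct positive dimensions, the $C_p$ estimate satisfies

$$E|\hat\theta-\theta|_n^2\le C\min_j\Big(\inf_{q\in\Lambda_j}|\theta-q|_n^2+\sigma^2D_j/n\Big)$$

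with an absolute constant $C$. This is Theorem 4.2 of Massart (2007), with weights $D_j/50$. On $F$ we have $\hat D_j=D_j$ for $j\le\hat M$, so the inequality applies conditionally on the design to the distinct spaces among $\Lambda_0,\dots,\Lambda_{\hat M}$.

On $F$ we also have $\|\theta_{n\hat m}-\Pi_m\theta\|_0^2\le2|\theta_{n\hat m}-\Pi_m\theta|_n^2$. Hence

$$E\big[1_F\|\theta_{n\hat m}-\theta\|_0^2\big]\le C\big(\|\theta-\Pi_m\theta\|_0^2+\sigma^2D_m/n\big)\le C\Phi(t).$$

So the risk is at most $C\Phi(t)$ for large $n$.

Finally, apply Lemma 4.1(b) at degree $M(t)+1$, where $L_{M(t)+1}>t$. Together with Lemma A.4, it gives $\Phi(t)\le C\mathcal R_{\lfloor t/(32H)\rfloor}$. □

**PROOF OF COROLLARY 2.5.** If such a rate were attained, Theorem 2.2(a) would give $M(n)+1\ge c(\log n)^{1+\varepsilon/s}$. Then $\log\kappa_m=O(m^{s/(s+\varepsilon)})$, and the product in (2.2) would converge for $m=1$. Thus $L_1<\infty$, so every coordinate would be bounded on the support of μ. □

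## APPENDIX

The four lemmas below are versions of standard arguments, stated in the form used above.

**LEMMA A.1.** *Suppose that a set $B$ and a number $v$ satisfy*

$$\int_Bq^2\,d\mu\ge\frac34,\qquad\int_Bq^2K_m\,d\mu\le v$$

*for all $q\in\Lambda_m$ with $\|q\|_0=1$. Then $E_m(1/2)$ fails with probability at most $D_m\exp(-n/(32v))$.*

When no set is specified, we take $B$ to be the whole space.

PROOF. For independent random symmetric matrices $Y_i$, Theorem 3.6 of Tropp (2012) gives

$$P\Big(\lambda_{\max}\Big(\sum Y_i\Big)\ge t\Big)\le e^{-t}\operatorname{tr}\exp\Big(\sum\log Ee^{Y_i}\Big).$$

Take $Y_i=-u1_B(x_i)\varphi(x_i)\varphi(x_i)'$ with $u>0$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$Ee^{Y_i}\preceq(1-3u/4+u^2v/2)I .$$

If $E_m(1/2)$ fails, then $\lambda_{\max}(\sum Y_i)\ge-nu/2$. The probability of this is at most $D_m\exp(-nu/4+nu^2v/2)$. Choose $u=1/(4v)$. □

**LEMMA A.2.** *If $P(E_m(\lambda))\ge1-\delta/2$ and $(m+1)^{\rho+d}\le C_0n$, then the risk of $\theta_{nm}$ is at most $C(m+1)^{-s}$, where $C$ may depend on $\lambda>0$ and $C_0$.*

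PROOF. Put $e:=\theta-\Pi_m\theta$. The function $\theta_{nm}-\Pi_m\theta$ is the least squares fit to the values $e(x_i)+\sigma\xi_i$. Hence

$$E|\theta_{nm}-\Pi_m\theta|_n^2\le\|e\|_0^2+\sigma^2D_m/n\le C(m+1)^{-\rho}.$$

On $E_m(\lambda)$ the fit is unique, and

$$\|\theta_{nm}-\theta\|_\tau^2\le R^2(m+1)^{-s}+\lambda^{-1}(m+1)^\tau|\theta_{nm}-\Pi_m\theta|_n^2 .$$

Apply Markov's inequality. □

**LEMMA A.3.** *Suppose that $0<\|f\|_\rho<\infty$, $n\mu(A)\le1/4$ and $n\int_{A^c}f^2\,d\mu\le\|f\|_0^2$. Then*

$$\mathcal R_n\ge R_0^2\,\|f\|_\tau^2/\|f\|_\rho^2,\qquad R_0:=\min\{R,\sigma/4\}.$$

*If $f$ vanishes outside $A$, one may take $R_0=R$.*

PROOF. Put $\theta:=R_0f/\|f\|_\rho$. Given the design, the total variation distance between the laws of the responses under θ and $-\theta$ is at most $\sqrt n\,|\theta|_n/\sigma$. Separating the designs that meet $A$, we see that the distance between $P_\theta$ and $P_{-\theta}$ is at most

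$$n\mu(A)+\sigma^{-1}\Big(n\int_{A^c}\theta^2\,d\mu\Big)^{1/2}\le\frac12 .$$

If $u<\|\theta\|_\tau^2$, the events $\{\|\hat\theta-\theta\|_\tau^2\le u\}$ and $\{\|\hat\theta+\theta\|_\tau^2\le u\}$ are disjoint. So the two error probabilities sum to at least $1/2$, which exceeds $2\delta$. □

**LEMMA A.4.** *For all $n\ge1$, $\mathcal R_n\ge cn^{-s/(\rho+d)}$.*

PROOF. Let $m$ be a large fixed multiple of $\lceil n^{1/(\rho+d)}\rceil$, and let $W$ be the orthogonal complement of $\Lambda_m$ in $\Lambda_{2m}$. By Assumption 1(b), $w:=\dim W\ge cm^d$. Put

$$\varepsilon^2:=\min\{\sigma^2w/n,\;R^2(2m+1)^{-\rho}\},$$

so that $\varepsilon^2\ge cm^{-\rho}$.

By comparison of volumes, the $\|\cdot\|_0$ ball of radius ε in $W$ contains $8^w$ points at mutual distance at least $\varepsilon/8$. Each of them has $\|\theta\|_\rho\le R$, and the Kullback–Leibler divergence of $P_\theta$ from $P_0$ is at most $n\varepsilon^2/(2\sigma^2)\le w/2$. By Fano's inequality, every test among these points has maximal error probability at least

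$$1-\frac{w/2+\log2}{w\log8}>\frac14 .$$

Their mutual squared distances in $\|\cdot\|_\tau$ are at least $m^\tau\varepsilon^2/64$. Therefore $\mathcal R_n\ge m^\tau\varepsilon^2/256\ge cm^{-s}$. □
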